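# Beyond the Second Price: Optimal Robust Bandit Algorithms for Privately Informed Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online labor platforms assign tasks to workers who choose their own effort and privately know the best quality they can reach. We study this problem in the strategic bandit model of Esmaeili, Shin, and Slivkins. The principal wants high revenue at equilibrium, and must also be robust: it has to match the best honest arm however the arms behave. Existing mechanisms for privately informed arms earn the second highest performance level. We show that the principal can do better when the arms are uncertain about each other. For arbitrary priors with continuous beliefs, we characterize when a robust algorithm can earn the *highest* level. One variant of UCB, which knows nothing about the prior and sends no messages, earns it whenever any robust algorithm can. Under a closely related condition it does so in every equilibrium. For i.i.d. performance caps and a common mean, we find the exact optimal revenue of robust algorithms. It is strictly above the second price, and our algorithm attains it in every equilibrium.

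## 1 Introduction

A platform (principal) that repeatedly selects workers (agents) can reward good work with more work. Esmaeili, Shin, and Slivkins (2023), henceforth ESS, model this as a multi-armed bandit (MAB) problem in which each arm may absorb its reward, or raise it at a cost up to a personal cap. They set two objectives. *Performance incentivization* asks for equilibrium revenue at the level of the highest cap $M_{\rm top}$. *Robustness* asks for revenue at the level of the best honest arm under all behavior.

ESS meet both objectives when $M_{\rm top}$ is public and at least two arms share it. In a real market, abilities are private and rarely tied. There ESS run a second price auction and obtain the second highest cap $M_{\text{top-1}}$. Their first objective is therefore open in the main case. More broadly, it is not known how much a robust principal can earn.

In this paper we answer the first question for general priors and the second for symmetric ones. Our starting point is that robustness gives every arm an outside option: it can imitate an honest arm whose mean the others cannot match. An arm that knows the other caps uses this option to hold the principal to the second price. An arm that does not know them risks losing the whole market by aiming too low. The principal should therefore keep the arms uncertain and make each one pay for the level it aims at. We show that a small change to the UCB index accomplishes this, and that UCB itself does not.

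## 2 Related Work

The closest paper is ESS, whose model we use with a prior over the arms' characteristics. Braverman et al. (2019) introduced arms that withhold rewards. They obtain the second highest mean and show that this is optimal in the worst case. Ben Yahmed, Calauzènes, and Perchet (2024) improve the regret against that benchmark when arms cannot go into debt. Our aim is to pass the benchmark itself. Feng, Parkes, and Xu (2020) study budgeted reward manipulation, including the front-loading that we use against UCB. Collina, Gupta, and Roth (2024) study repeated contracting, with guarantees for non-responsive equilibria.

Caps resemble budgets in auctions. Che and Gale (1996) solved the single-item first price auction with a known common value and i.i.d. private budgets. The bids in part (1) of our Theorem 7.1 are their equilibrium. Che and Gale (1998) showed that budgets can make first price revenue exceed second price revenue. Bobkova (2020) proves that equilibrium bid distributions are unique for two bidders with known values, and that low budgets are bid in full. Kotowski (2020) shows that equilibria can be multiple with private value signals.

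These results do not bound what bandit algorithms can earn. They also do not describe the equilibria of our game. An arm is not bound by a bid and may lower its quality at any time, so the horizon acts as a divisible good on which arms submit whole schedules.

We borrow several tools. Minimizing confidence bounds over windows is due to Seznec et al. (2020), and taking the running minimum of an index goes back to Weber (1992). The deviation that lifts all low bids to a common floor comes from Feldman, Lucier, and Nisan (2016) and Bergemann, Brooks, and Morris (2017). Unraveling a coordinated deviation through a small penalty on its first participant is in the spirit of Abreu and Matsushima (1992).

## 3 Model, Objectives, and Main Results

### 3.1 Model Details

There are $n$ rounds and a constant number $k\ge2$ of arms. In round $t$ the principal pulls an arm $I_t$. As in the mechanisms of ESS, it may also leave rounds unused.

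**Reward Modification:** The *type* $\tau_i$ of arm $i$ specifies a cap $M_i\le1$, a distribution $\mathcal D_i$ on $[0,M_i]$ with mean $\mu_i$, and whether the arm is *honest*. It may also contain any other signal. On its $s$-th pull, the arm privately sees a fresh sample $r_i(s)\sim\mathcal D_i$ and delivers a reward $\tilde r_i(s)\in[0,M_i]$ of its choice. Honest arms are strategic too, but must choose $\tilde r_i(s)\ge r_i(s)$.

**Utility:** An arm gains $1$ per pull and pays its effort $\tilde r_i(s)-r_i(s)$. Let $T_i$ be its number of pulls, and put $v_i=1+\mu_i$. Each pull is decided before its sample is drawn, so the utilities and the revenue are
$$u_i=\mathbb E\sum_{s\le T_i}\big(v_i-\tilde r_i(s)\big),\qquad P(n)=\mathbb E\sum_i\sum_{s\le T_i}\tilde r_i(s).$$

**Private Information:** Types are drawn from a prior that does not depend on $n$ and may be correlated. Each arm knows the prior and its own type. Expectations include the draw of the types. We write
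$$Y_i=\max_{j\ne i}M_j,\qquad G_i(y)=\Pr[Y_i\le y\mid\tau_i].$$
Thus $G_i$ is arm $i$'s belief about its strongest rival.

**Blind Observations:** As in ESS, an arm sees only its own history and not the round number. If the principal sends no messages, a strategy therefore generates a random *tape* $\tilde r_i(1),\dots,\tilde r_i(n)$, of which the algorithm reads a prefix. Given $\tau_i$, this tape is independent of the other types and tapes.

**Performance Levels:** Let $\ell_i=\mu_i$ for an honest arm and $\ell_i=0$ otherwise. For any $x\in[\ell_i,M_i]$, the arm can *play level $x$*, that is, deliver a fresh independent reward with mean $x$. For $x\ge\mu_i$ it randomizes between its sample and $M_i$. For $x<\mu_i$ it scales the sample down. In the profile $S^*$, every arm always delivers its cap.

### 3.2 Mechanism Design Objective and Equilibria

**Definition 3.1.** A strategy profile is an *$\epsilon$-equilibrium* if no arm can increase $u_i$ by more than $\epsilon n$ by deviating. An *asymptotic equilibrium* is a sequence of $\epsilon_n$-equilibria with $\epsilon_n\to0$.

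This includes all exact Bayes–Nash equilibria. Since $u_i\le 2n$, it also includes the ratio-based asymptotic equilibria of ESS. We say that the principal earns *top revenue* if $P(n)=n\,\mathbb E[M_{\rm top}]-o(n)$.

### 3.3 Robustness Objective

Let $\mu^*_{\mathcal H}$ be the largest mean of an honest arm, or $0$ if there is none.

**Definition 3.2.** An algorithm is *robust* if, for every fixed type profile, its worst revenue over all strategy profiles is at least $\mu^*_{\mathcal H}n-o(n)$.

This is the requirement of ESS. It applies to every instance, including those to which the prior gives no weight.

### 3.4 Main Results

- **Limits of Robustness:** Section 4 bounds the equilibrium revenue of all robust algorithms, even those that know the prior and communicate with the arms.
- **A First-Price Bandit Algorithm:** Section 5 introduces FP-UCB. Its basic version has the same $O(\sqrt{kn\ln n})$ worst-case regret bound as UCB.
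- **General Priors:** Section 6 gives a necessary and sufficient condition for top revenue, and shows that FP-UCB earns it whenever any robust algorithm can. A related condition gives top revenue in every equilibrium. Correlated types and private, unequal means are allowed.
- **Symmetric Priors:** Section 7 gives the exact optimal revenue for i.i.d. caps and a common mean. The worst equilibrium of FP-UCB matches the best equilibrium of the best robust algorithm designed for that prior.
- **Failure of UCB:** Section 8 shows that UCB never earns top revenue when the top arm is unique and needs effort to reach its cap.

We do not determine the optimum when top revenue is unattainable and the prior falls outside Section 7. FP-UCB need not be optimal there, as the asymmetric examples of Bobkova (2020) suggest. All proofs are in the appendix.

## 4 The Revenue Limits of Robust Mechanisms

In this section the algorithm may depend on the prior and exchange messages with the arms. We first quantify the outside option that robustness creates.

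**Lemma 4.1.** In any asymptotic equilibrium of any robust algorithm,
$$\liminf_{n\to\infty}\frac{u_i}{n}\ \ge\ \mathbb E\Big[\sup_{x\in[\ell_i,M_i]}(v_i-x)\Pr[Y_i<x\mid\tau_i]\Big].$$

The following condition says that the option is worth no more than working at the cap.

**Condition 4.2.** Almost surely, for every $i$, the function $(v_i-x)\Pr[Y_i<x\mid\tau_i]$ is maximized over $[\ell_i,M_i]$ at $x=M_i$.

We call a prior *symmetric* if the types are independent, all means equal a constant $\mu$, and all caps have the same distribution function $F$, which has a bounded density. Any of the arms may be honest. For such a prior, put $v=1+\mu$ and
$$W(x)=(v-x)F(x)^{k-1},\qquad \overline W(x)=\max_{y\le x}W(y),\qquad \mathrm{OPT}=v-k\int\overline W\,dF.$$

**Theorem 4.3.** Consider an asymptotic equilibrium of a robust algorithm.

1. If the prior is a single type profile, then $P(n)\le\max\{M_{\text{top-1}},\mu^*_{\mathcal H}\}\,n+o(n)$.
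2. If the top arm is almost surely unique and the principal earns top revenue, then Condition 4.2 holds.
3. If the prior is symmetric, then $P(n)\le \mathrm{OPT}\cdot n+o(n)$.

The private-information equilibrium of ESS is an equilibrium separately at each type profile. Part (1) shows that their revenue is the best possible among such equilibria. Any improvement must use the arms' uncertainty.

## 5 Obtaining a Robust First-Price Bandit Mechanism

UCB lets good early work pay for poor later work. We prevent this by judging each arm on its worst stretch. Let $L=2\ln n$. The *index* of arm $i$ before its $s$-th pull is
$$J_i(s)=\min\Big\{1,\ \min_{\Gamma}\Big(\frac1{|\Gamma|}\sum_{l\in\Gamma}\tilde r_i(l)+\sqrt{L/|\Gamma|}\Big)\Big\},$$
where $\Gamma$ ranges over the nonempty intervals in $\{1,\dots,s-1\}$.

The algorithm has one parameter $\gamma=\gamma_n\in[0,\frac12]$, and we always assume $\gamma_n\to0$. Put
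$$\eta=(L/n)^{1/3},\qquad h=\lceil\eta n\rceil,\qquad m=\lceil(1-\gamma)n\rceil.$$
We take $n$ large enough that $h\le2\eta n<m$.

> **Algorithm 1: FP-UCB**
>
> (1) In each round, pull the arm with the largest current index. Break ties by the smallest label.
>
> (2) Once an arm $i$ has been pulled $m$ times, discard the others. In the remaining rounds, make its $s$-th pull if $J_i(s)\ge J_i(h+1)-2\eta$, and otherwise stop.

The basic version has $\gamma=0$, so line (2) never applies. Only Section 7 needs $\gamma>0$.

**Theorem 5.1.** For every type profile and strategy profile, FP-UCB earns
$$P(n)\ge(1-\gamma)\mu^*_{\mathcal H}\,n-\sqrt{2kn\ln n}-k-1.$$
In particular, it is robust.

An arm's indices act as a decreasing sequence of bids. The highest bids win, and each arm delivers roughly the sum of its winning bids or more. Consequently, equilibria of the first price auction carry over.

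**Lemma 5.2.** Let $\beta_i=\beta_i(\tau_i)\in[\ell_i,M_i]$, and let $H_i$ be the distribution function of $\max_{j\ne i}\beta_j$ given $\tau_i$. Suppose that almost surely $H_i$ is continuous and $\beta_i$ maximizes $(v_i-x)H_i(x)$ over $[\ell_i,M_i]$. Let $\omega_i$ be the modulus of continuity of $H_i$. Then always playing level $\beta_i$ is an $\epsilon$-equilibrium of FP-UCB with
$$\epsilon=O\big(\eta+\max_i\mathbb E\,\omega_i(3\eta)\big)=o(1).$$

The main work of the next two sections is to control all the other equilibria.

## 6 General Priors: Top Performance Under Private Information

### 6.1 Achieving Top Revenue Whenever It Is Possible

**Theorem 6.1.** Consider any prior under which every $G_i$ is almost surely continuous. The following are equivalent.

1. Some robust algorithm has an asymptotic equilibrium with top revenue.
2. Condition 4.2 holds.
3. $S^*$ is an asymptotic equilibrium of FP-UCB, and it yields top revenue.

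### 6.2 Ruling Out Sub-Optimal Revenue Equilibria

The next condition says that a slightly higher level increases the chance of beating all rivals by more than it costs.

**Condition 6.2 (up to level $\theta\le1$).** There are $\kappa\in(0,1]$ and a measurable function $a:[0,\theta]\to(0,2]$, bounded away from zero, such that almost surely, for every $i$:

- $v_i-y\ge a(y)$ for all $y\in[0,\min\{M_i,\theta\}]$;
- $a(y)\,dG_i(y)\ge(1+\kappa)\,G_i(y)\,dy$ as measures on $[0,\min\{M_i,\theta\})$.

**Theorem 6.3.** Under Condition 6.2, every $\epsilon$-equilibrium of FP-UCB satisfies
$$P(n)\ \ge\ n\,\mathbb E\big[\min\{M_{\rm top},\theta\}\big]-O\big((\epsilon+\gamma+\eta)\,n\big),$$
where the constant depends only on $k$, $a$ and $\kappa$. If all caps are at most $\theta$, every asymptotic equilibrium yields top revenue.

**Proof Sketch and Interpretation of Condition 6.2.** Consider the deviation in which an arm lifts all its indices to a floor $x$, as far as its cap allows. If two arms can reach $x$, a round sold below $x$ can be taken by one of them. If only one arm can, the condition makes its low indices unprofitable on average. Adding the incentive constraints gives an integral inequality in $x$ that forces both kinds of loss to be small.

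The condition holds in large markets. Suppose that the types are independent, the caps have densities of at least $f_0$ on a common interval of support, and $1+\mu_i-M_i\ge g>0$. Taking $a\equiv g$ shows that $k>1+1/(gf_0)$ suffices. This resembles the large-market condition of ESS, but it counts all arms, and the top arm is unique.

The condition is also sharp. Suppose that the types are i.i.d. and the caps have a density $f$ that is positive on their interval of support. Let $\mu_i=\psi(M_i)<M_i$, with $\psi$ nondecreasing and bounded away from zero, and put $a(y)=1+\psi(y)-y$. Differentiating at $x=M_i$ shows that Condition 4.2 requires $(k-1)af\ge F$ almost everywhere on the support. Condition 6.2 holds as soon as $(k-1)af\ge(1+\kappa)F$ there.

For example, take a common mean $\mu$ and caps uniform on $[\mu,1]$. If $k\mu<1$, no robust algorithm earns top revenue in any equilibrium. If $k\mu>1$, FP-UCB earns it in all of them.

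## 7 Symmetric Priors: Optimal Revenue for Any Number of Arms

When Condition 4.2 fails, strong arms must be allowed to work below their caps. For symmetric priors, FP-UCB concedes exactly what Lemma 4.1 forces it to.

**Theorem 7.1.** Run FP-UCB with $\eta=o(\gamma^3)$, for example with $\gamma=n^{-1/10}$. For every symmetric prior:

1. $O(\eta)$-equilibria exist.
2. Every sequence of $\epsilon_n$-equilibria with $\epsilon_n=o(\gamma^3)$ has $P(n)/n\to\mathrm{OPT}$.
3. $\mathrm{OPT}>\mathbb E[M_{\text{top-1}}]$.

Together with Theorem 4.3, this shows that OPT is the optimal revenue per round of robust algorithms, and that knowing the prior does not help the principal. Any prescribed tolerance $\epsilon_n\to0$ is covered by taking $\gamma=(\epsilon_n+\eta)^{1/4}$.

As an example, take two arms with $\mu=0$ and caps uniform on $[0,1]$. The second price is $1/3$ per round and top revenue would be $2/3$. The optimum is $7/12$.

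**Proof Sketch.** The difficulty is that arms might split the horizon by starting high and dropping later. Among the arms that do so, consider those that start highest. They face almost no splitting above them, so their opening stretch earns no more per pull than a constant level would. Line (2) then makes that stretch strictly unprofitable. Hence splitting vanishes, and the limit is a single-item auction. We show that all its equilibria have the same revenue, including asymmetric and mixed ones.

## 8 Failure of UCB

One might hope that uncertainty alone suffices, so that the algorithms of ESS already earn top revenue in a large market. The next result shows otherwise for their UCB. Its index for an arm pulled $T$ times is the empirical mean plus $\sqrt{L/T}$.

**Theorem 8.1.** Suppose that the top arm is almost surely unique, and that with positive probability its cap exceeds its mean. Then no asymptotic equilibrium of UCB yields top revenue.

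## References

Abreu, D.; and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5).

Ben Yahmed, A.; Calauzènes, C.; and Perchet, V. 2024. Strategic multi-armed bandit problems under debt-free reporting. In *NeurIPS*. arXiv:2501.16018.

Bergemann, D.; Brooks, B.; and Morris, S. 2017. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica*, 85(1).

Bobkova, N. 2020. Asymmetric budget constraints in a first-price auction. *Journal of Economic Theory*, 186.

Braverman, M.; Mao, J.; Schneider, J.; and Weinberg, S. M. 2019. Multi-armed bandit problems with strategic arms. In *COLT*.

Che, Y.-K.; and Gale, I. 1996. Expected revenue of all-pay auctions and first-price sealed-bid auctions with budget constraints. *Economics Letters*, 50(3).

Che, Y.-K.; and Gale, I. 1998. Standard auctions with financially constrained bidders. *Review of Economic Studies*, 65(1).

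Collina, N.; Gupta, V.; and Roth, A. 2024. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108.

Esmaeili, S. A.; Shin, S.; and Slivkins, A. 2023. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. arXiv:2312.07929.

Feldman, M.; Lucier, B.; and Nisan, N. 2016. Correlated and coarse equilibria of single-item auctions. In *WINE*.

Feng, Z.; Parkes, D.; and Xu, H. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*.

Kotowski, M. H. 2020. First-price auctions with budget constraints. *Theoretical Economics*, 15(1).

Seznec, J.; Ménard, P.; Lazaric, A.; and Valko, M. 2020. A single algorithm for both restless and rested rotting bandits. In *AISTATS*.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4).

## Appendix A: Omitted Proofs

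### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Let arm $i$ deviate to a constant level $x=x(\tau_i)\in[\ell_i,M_i]$. Given the types, its utility is $(v_i-x)\mathbb E T_i\ge0$.

Fix a type profile with $Y_i<x$. The play has the same law as in an instance where arm $i$ is honest, has mean $x$, and exerts no effort. Robustness gives
$$xn-o(n)\le x\,\mathbb E T_i+Y_i\,(n-\mathbb E T_i),$$
so $\mathbb ET_i=n-o(n)$. If the mechanism has a reporting round in which honest arms are assumed to deliver their caps, as in ESS, the deviator does so too. This changes the totals by $O(1)$.

The equilibrium condition and Fatou's lemma now give $\liminf u_i/n\ge\mathbb E[(v_i-x)\mathbf 1\{Y_i<x\}]$. By left-continuity, the supremum in the lemma may be taken over $\ell_i+q(M_i-\ell_i)$ with rational $q\in[0,1]$. It is therefore approached by measurable choices $x(\tau_i)$. ∎

**Claim A.1.** Under any algorithm, if the top arm is almost surely unique and the principal earns top revenue, then $u_i/n\to\mathbb E[(v_i-M_i)\mathbf 1\{Y_i<M_i\}]$.

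*Proof.* Given the types, let $n\bar T_i$ and $n\bar P_i$ be the expected pulls and the expected delivered reward of arm $i$. Then
$$M_{\rm top}-\sum_i\bar P_i=M_{\rm top}\Big(1-\sum_i\bar T_i\Big)+\sum_i(M_{\rm top}-M_i)\bar T_i+\sum_i(M_i\bar T_i-\bar P_i).$$
All terms on the right are nonnegative, and the expectation of the left side tends to zero. Hence $\bar T_i\to\mathbf 1\{Y_i<M_i\}$ and $\bar P_i-M_i\bar T_i\to0$ in probability. The claim follows from $u_i/n=\mathbb E[v_i\bar T_i-\bar P_i]$. ∎

**Proof of Theorem 4.3.** (1) Let $i$ be a top arm and let $c=\max\{Y_i,\ell_i\}\le\max\{M_{\text{top-1}},\mu^*_{\mathcal H}\}$. If $c=M_i$, the bound is trivial. Otherwise Lemma 4.1 gives $u_i\ge(v_i-c)n-o(n)$. Each round contributes at most $v_i$ to $P(n)+u_i$, so $P(n)\le cn+o(n)$.

(2) By Claim A.1 and Lemma 4.1, the expected supremum in the lemma is at most the expected value at $x=M_i$. The two must then agree almost surely.

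(3) Since $F$ is continuous and vanishes on $[0,\mu]$, the supremum in Lemma 4.1 equals $\overline W(M_i)$. Now use $P(n)+\sum_iu_i\le vn$. ∎

### A.2 Proofs for Section 5 and Theorem 6.1

We drop the subscript $i$ when the arm is fixed. Let $J^*$ be the index sequence of the tape that always equals $M$. Every index sequence $J$ is nonincreasing, and
$$0\le J\le J^*\le1,\qquad J^*\ge M,\qquad J^*(s)\le M+\eta\ \text{ for }s>h. \tag{1}$$
The last bound holds because $\sqrt{L/h}\le\eta$.

Let $K$ be a nonincreasing sequence with $\ell\le K\le J^*$. To *replay* $K$ is to play level $\min\{K(s),M\}$ on pull $s$. Each pull $s$ that occurs then has expected utility at least $v-K(s)\ge0$.

**Lemma A.2.** For every tape and every $1\le T\le n$,
$$\sum_{s\le T}\tilde r(s)\ge TJ(T)-\sqrt{LT}-1, \tag{2}$$
$$\sum_{s\le T}\tilde r(s)\ge\sum_{s\le T}J(s)-3\eta n. \tag{3}$$
Moreover, each of the following holds with probability at least $1-n^{-2}$.

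- (a) Under any strategy, $J\ge\ell$.
- (b) Replaying $K$ produces indices $J'\ge K$.
- (c) A constant level $x$ produces indices $J'\ge x$ with $J'(h+1)\le x+2\eta$. In particular, the arm passes the test in line (2) of the algorithm.

*Proof.* The interval $\{1,\dots,T-1\}$ gives (2).

For (3), cut the first $T$ pulls into blocks of length $h$, the last possibly shorter. Each index in a block is at most $\eta$ plus the average reward of the preceding block. The first block's indices sum to at most $h\le2\eta n$. Summing over the blocks gives (3).

Now consider independent variables in $[0,1]$. By Hoeffding's inequality, their average over $\Gamma$ differs from its mean by more than $\sqrt{L/|\Gamma|}$ with probability at most $2n^{-4}$. There are at most $n^2/2$ intervals, so with probability at least $1-n^{-2}$ this happens for none of them.

Applying this to the samples of an honest arm gives (a), which is trivial for the other arms. Applying it to a constant level gives (c). For (b), if $K(s)\ge M$ then all earlier rewards equal $M$, so $J'(s)=J^*(s)\ge K(s)$. Otherwise all earlier levels are at least $K(s)$, and the concentration bound applies. ∎

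From now on we ignore these exceptional events. They change utilities by $O(1/n)$, which is absorbed in the error terms. If such an event makes a proposed deviation infeasible, the arm exerts no effort.

Since indices are nonincreasing, line (1) processes the pairs $(i,s)$ in decreasing order of $J_i(s)$, with ties broken by $i$ and then by $s$.

The versions with parameters $\gamma$ and $0$ agree for the first $m$ rounds. Their revenues therefore differ by at most $\gamma n$, and their utilities by at most $2\gamma n$. So an $\epsilon$-equilibrium of the former is an $(\epsilon+4\gamma)$-equilibrium of the latter.

**Proof of Theorem 5.1.** By Lemma A.2(a), with probability at least $1-n^{-2}$ each of the first $m$ pulls is made at an index of at least $\mu^*_{\mathcal H}$. Apply (2) to each arm's pulls in these rounds and sum. By Cauchy–Schwarz, the total reward is at least $m\mu^*_{\mathcal H}-\sqrt{Lkn}-k$. The exceptional event costs at most $1$. ∎

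**Proof of Lemma 5.2.** Put $\beta_{-i}=\max_{j\ne i}\beta_j$, and let arm $i$ use any strategy. By Lemma A.2(c), a pull $s\le m$ requires $J(s)\ge\beta_{-i}$. A pull $s>m$ requires $J(s)\ge J(m)-2\eta\ge\beta_{-i}-2\eta$. By (3), the utility is at most
$$\mathbb E\sum_{s\le n}(v_i-J(s))\,H_i(J(s)+2\eta)+O(\eta n).$$
For $s>h$ we have $J(s)\in[\ell_i,M_i+\eta]$. Comparing with the level $\min\{J(s),M_i\}$ bounds the summand by $(v_i-\beta_i)H_i(\beta_i)+2\omega_i(3\eta)$.

Now let arm $i$ play level $\beta_i$. Whenever $\beta_{-i}<\beta_i-2\eta$, Lemma A.2(c) shows that it receives at least $n-kh$ pulls. Its utility is thus at least $n\,\mathbb E[(v_i-\beta_i)H_i(\beta_i)-2\omega_i(3\eta)]-O(\eta n)$. Finally, $\mathbb E\,\omega_i(3\eta)\to0$ by dominated convergence. ∎

**Proof of Theorem 6.1.** Continuity makes the top arm almost surely unique, so (1) implies (2) by Theorem 4.3. Given (2), Lemma 5.2 with $\beta_i=M_i$ shows that $S^*$ is an asymptotic equilibrium. Under $S^*$ the top arm behaves as an honest arm with mean $M_{\rm top}$, so Theorem 5.1 gives top revenue. This proves (3). Finally, (3) implies (1) because FP-UCB is robust. ∎

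### A.3 Proof of Theorem 6.3

By the comparison above, we may assume $\gamma=0$. Let $p_t$ be the index of the arm pulled in round $t$. Define
$$R(y)=\tfrac1n\#\{t:p_t<y\},\qquad q_i(y)=\tfrac1n\#\{s\le n:J_i(s)<y\},\qquad N(y)=\#\{i:M_i>y\}.$$
Pairs with index at least $y$ are processed first, so $R(y)\le q_i(y)$ for every $i$. Put
$$A(y)=\sum_i\mathbb E\big[q_i(y)\mathbf 1\{Y_i\le y<M_i\}\big],\qquad Z(y)=\mathbb E\big[(N(y)-1)^+R(y)\big].$$
Separating the cases $N(y)=1$ and $N(y)\ge2$ gives
$$\mathbb E[NR]\le A+2Z,\qquad \mathbb E[R\,\mathbf 1\{N\ge1\}]\le A+Z. \tag{4}$$

**The deviation.** Fix $x\in[0,\theta]$ and let $z_i=\min\{x,M_i\}$. Arm $i$ privately simulates a tape from its equilibrium strategy, computes its indices $J_i$, and replays $K=\max\{J_i,z_i\}$. We compare this with the run on the simulated tape, which has the equilibrium law.

Let $D_i$ count the rounds of that run with $I_t\ne i$ and $p_t<z_i$. We claim that the deviator receives at least $T_i+D_i$ pulls. Raising its indices cannot reduce its pulls, which settles the case $D_i=0$. If $D_i>0$, then $p_n<z_i$, so all rival pairs with index at least $z_i$ were pulled in the original run. No other rival pairs can be pulled after the deviation, and the claim follows. In this case we also have $K(s)=z_i$ for $s>T_i$.

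By (3), the equilibrium utility is at most $\mathbb E\sum_{s\le T_i}(v_i-J_i(s))+3\eta n$. Up to $O(\eta n)$, the gain is therefore at least the expectation of
$$(v_i-z_i)D_i-\sum_{t:I_t=i}(z_i-p_t)^+=\sum_{t:\,I_t\ne i,\ p_t<z_i}(v_i-p_t)-\sum_t(z_i-p_t)^+.$$
The last sum equals $n\int_0^{z_i}R(y)\,dy$. Define
$$\Lambda=\frac1n\sum_t\sum_{i\ne I_t}(v_i-p_t)\mathbf 1\{p_t<z_i\}\ \ge\ 0.$$
Adding the $k$ equilibrium constraints and using (4), we obtain
$$\mathbb E\Lambda\le\int_0^x(A+2Z)\,dy+k\epsilon+O(\eta). \tag{5}$$

**A lower bound on $\Lambda$.** We consider two disjoint cases.

*Case 1: $N(x)\ge2$.* In each round with $p_t<x$, at least $N(x)-1$ arms other than $I_t$ have $z_i=x$. Each contributes at least $v_i-x\ge a(x)$. So $\Lambda\ge a(x)(N(x)-1)R(x)$.

*Case 2: some arm $i$ has $Y_i+\eta<z_i$.* This arm is unique. Write $Y=Y_i$, and let $j\ne i$ have $M_j=Y$, so that $z_j=Y$.

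Discard the rounds with $I_t=i$ and $p_t\ge Y$. There are at most $n(1-q_i(Y))$ of them. Also discard the rounds with $I_t\ne i$ and $p_t>Y+\eta$. By (1), there are at most $kh$ of them. Every remaining round is of one of two kinds:

- $I_t=i$ and $p_t<Y$. Then arm $j$ contributes at least $v_j-Y\ge a(Y)$.
- $I_t\ne i$ and $p_t\le Y+\eta<z_i$. Then arm $i$ contributes at least $v_i-Y-\eta\ge a(Y)-\eta$.

Hence $\Lambda\ge a(Y_i)q_i(Y_i)-O(\eta)$.

Given the type and tape of arm $i$, the law of $Y_i$ is $G_i$. By Condition 6.2, the expected contribution of Case 2 is, up to $O(\eta)$, at least
$$\sum_i\mathbb E\int_{[0,z_i-\eta)}a\,q_i\,dG_i\ \ge\ (1+\kappa)\sum_i\mathbb E\int_0^{z_i}q_iG_i\,dy-O(\eta)\ =\ (1+\kappa)\int_0^xA\,dy-O(\eta).$$

**Conclusion.** Combine both cases with (5). For some $\delta=k\epsilon+O(\eta)$ and all $x\le\theta$,
$$a(x)Z(x)+\kappa\int_0^xA\,dy\ \le\ \delta+2\int_0^xZ\,dy.$$
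Call the right side $\varphi(x)$. Then $\varphi'=2Z\le2\varphi/a$ almost everywhere, so $\varphi(\theta)\le C\delta$ with $C=\exp(2\int_0^\theta dy/a(y))$. By (4),
$$\int_0^\theta\mathbb E\big[R(y)\mathbf 1\{y<M_{\rm top}\}\big]\,dy\le\int_0^\theta(A+Z)\,dy\le\frac{2C\delta}{\kappa}. \tag{6}$$
Finally, (3) gives
$$\frac{P(n)}n\ge\frac1n\,\mathbb E\sum_tp_t-3k\eta=\int_0^1\big(1-\mathbb ER(y)\big)\,dy-3k\eta. \tag{7}$$
Since $1-R(y)\ge(1-R(y))\mathbf 1\{y<\min\{M_{\rm top},\theta\}\}$, the theorem follows from (6) and (7). ∎

### A.4 Proof of Theorem 7.1

Let $\underline x=\max\{x:F(x)=0\}$, so that $\mu\le\underline x<1$. Constants in this subsection may depend on the prior.

**Part (1).** Define
$$B(x)=\min\Big\{1,\ \big(\overline W(x)/(v-x)\big)^{1/(k-1)}\Big\},\qquad B(1)=1.$$
This is a continuous distribution function with $B\ge F$ and $B(\underline x)=0$. Any maximizer of $W$ is at most $v-\overline W(1)$, so $B=1$ from the point $v-\overline W(1)<v$ onward. Since $\overline W$ is Lipschitz, so is $B^{k-1}$.

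Let $\beta(M)$ be the least $x\ge\underline x$ with $B(x)=F(M)$. Then $\beta(M)\in[\underline x,M]$. Since $F(M_i)$ is uniform, $\beta(M_i)$ has distribution function $B$.

For every $x\le M$ we have $(v-x)B(x)^{k-1}\le\overline W(M)$. If $F(M)<1$, then at $\beta=\beta(M)$,
$$(v-\beta)B(\beta)^{k-1}=(v-\beta)F(M)^{k-1}=\overline W(\beta).$$
The middle expression is at least $W(y)$ for all $y\in[\beta,M]$, so $\overline W(\beta)=\overline W(M)$. Thus $\beta(M)$ is almost surely a maximizer, and Lemma 5.2 gives an $O(\eta)$-equilibrium.

**Part (3).** Conditioning on the top arm and its cap gives
$$v-\mathbb E[M_{\text{top-1}}]=k\int\Big(\int_0^M(v-y)\,dF^{k-1}(y)\Big)dF(M).$$
Suppose $F(M)>0$, and let $x\le M$ attain $\overline W(M)>0$. The inner integral is at least $\int_0^x(v-y)\,dF^{k-1}(y)$, which strictly exceeds $W(x)$. Hence $\mathbb E[M_{\text{top-1}}]<\mathrm{OPT}$.

**Part (2).** Theorem 4.3 gives the upper bound, so we prove the lower bound. Since $\epsilon+\eta=o(\gamma^3)$, we can choose $\sigma=\sigma_n$ with
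$$\sigma=o(\gamma),\qquad \epsilon+\eta=o(\sigma^2\gamma).$$
Let $s_0=\lceil\sigma n\rceil$, so that $h<s_0<m$ for large $n$. Define the *entry level* $e_i=J_i(s_0)$, and put $e_{-i}=\max_{j\ne i}e_j$. Call a tape *steady* if $J(m)\ge J(h+1)-2\eta$.

For a given type of arm $i$, let $n\Phi(x)$ be its utility from the constant level $x\in[\ell_i,M_i]$. If $e_{-i}<x$, this strategy receives at least $n-ks_0$ pulls. Hence
$$\Phi(x)\ge(v-x)\Pr[e_{-i}<x]-O(\sigma). \tag{8}$$

**Claim A.3.** Fix $x_0\in(\underline x,1)$. For all large $n$,
$$\sum_i\Pr[\text{tape } i\text{ is unsteady and }e_i\ge x_0]<\sigma.$$

*Proof.* Suppose not. Let $\nu$ be the measure $\sum_i\Pr[\text{tape }i\text{ is unsteady},\,e_i\in\cdot\,]$. There is a $z\ge x_0$ with $\nu([z,1])\ge\sigma\ge\nu((z,1])$. Call an unsteady tape *leading* if its entry level is at least $z$.

We let arm $i$ simulate its equilibrium tape and then choose a replacement strategy. Condition on its type and simulated tape. The rivals' tapes are independent of both. Put
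$$V=\frac1n\,\mathbb E\Big[\sum_{s\le T_i}(v-J(s))\ \Big|\ \text{type and tape of }i\Big].$$
By (3), $u_i/n\le\mathbb EV+3\eta$.

Let $n_j(x)$ count the pairs of arm $j$ that rank ahead of a pair of arm $i$ with index $x$. For $s\le m$, an $s$-th pull at index $x$ occurs exactly when
$$s+\sum_{j\ne i}n_j(x)\le n\quad\text{and}\quad\max_{j\ne i}n_j(x)<m.$$
Let $w_s(x)$ be the probability of this event. It is nonincreasing in $s$ and nondecreasing in $x$. Put $\Pi_s=(v-J(s))\,w_s(J(s))$.

*Steady tapes.* Use the constant level $x=\min\{J(h+1),M\}$. Its indices are at least $J(s)$ for all $s>h$, and it passes the test in line (2). So whenever $T_i>h$, it receives at least $T_i$ pulls. Every original pull had $J(s)\ge x-2\eta$. Hence $\Phi(x)\ge V-O(\eta)$.

*Unsteady tapes.* Line (2) gives $T_i\le m$, so $V=\frac1n\sum_{s\le m}\Pi_s$. If the tape is not leading, replay $J$. This earns at least $V-O(\eta)$ per round.

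*Leading tapes.* Here we mix two strategies, one for the first $s_0$ pulls and one for the rest.

First take the $s\in(h,s_0]$ with the largest $\Pi_s$, and put $x=J(s)\in[z,M+\eta]$. This pull occurs only if $J_j(m)\le x$ for all rivals $j$. In that event every steady rival has $e_j\le x+2\eta$. Except with probability $\sigma$, every unsteady rival has $e_j\le z\le x$. Put
$$x'=\min\{x+3\eta,M\},\qquad \xi=\Pr[M\le e_{-i}\le M+3\eta\mid M].$$
Then $w_s(x)\le\Pr[e_{-i}<x']+\xi+\sigma$, and (8) gives $\Pi_s\le\Phi(x')+O(\sigma+\xi)$. The cap has a bounded density and is independent of $e_{-i}$, so $\mathbb E\xi=O(\eta)$.

The level $x_1=(\underline x+x_0)/2$ is also feasible for large $n$, because $M\ge x_0-\eta$. By (1) and (8),
$$\Phi(x_1)\ge(v-x_1)F(x_1-\eta)^{k-1}-O(\sigma)\ge c_0$$
for a constant $c_0>0$. The first strategy is the better of the constant levels $x'$ and $x_1$. Its payoff per round $\Phi$ satisfies
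$$\Phi\ge c_0,\qquad\frac1n\sum_{s\le s_0}\Pi_s\le\frac{s_0}n\big(\Phi+O(\sigma+\xi)\big)+O(\eta). \tag{9}$$

Next take the $s^*\in(s_0,m]$ with the largest $\Pi_{s^*}$. The second strategy replays $J$ with its first $s_0$ entries deleted and the entry $J(s^*)$ repeated $s_0$ extra times. No entry moves to a later position, so the new sequence is at most $J\le J^*$. Since $w_s$ is nonincreasing in $s$, its payoff per round is, up to $O(\eta)$, at least
$$\frac1n\Big(\sum_{s_0<s\le m}\Pi_s+s_0\Pi_{s^*}\Big)\ \ge\ \frac m{m-s_0}\cdot\frac1n\sum_{s_0<s\le m}\Pi_s.$$

Use the first strategy with probability $s_0/m$, and the second otherwise. By (9), the payoff exceeds $V$ by at least
$$\frac{s_0}n\Big[\Big(\frac nm-1\Big)\Phi-O(\sigma+\xi)\Big]-O(\eta)\ \ge\ \frac{c_0\sigma\gamma}4-O(\xi+\eta).$$
Here we used $n/m-1\ge\gamma/2$ and $\sigma=o(\gamma)$.

Leading tapes have total probability at least $\sigma$. Adding the equilibrium constraints for these deviations gives $k\epsilon\ge c_0\sigma^2\gamma/4-O(\eta)$. For large $n$, this contradicts the choice of $\sigma$. ∎

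The next claim handles the limiting auction.

**Claim A.4.** Let $b_1,\dots,b_k\in[0,1]$ be independent, with distribution functions $B_i\ge F$. Define
$$\Psi_i(x)=(v-x)\prod_{j\ne i}B_j(x),\qquad U_i(x)=\max_{y\le x}\Psi_i(y).$$
If $\sum_i\int U_i\,dF\le v-\mathbb E\max_ib_i$, then $\mathbb E\max_ib_i\ge\mathrm{OPT}$.

*Proof.* Each $\Psi_i$ is right-continuous with only upward jumps, so the maximum defining $U_i$ is attained. Couple $b_i\le M_i\sim F$. Let $X$ be the number of highest bids. Then
$$\sum_i\mathbb E\,U_i(M_i)\ge\sum_i\mathbb E\,\Psi_i(b_i)=\mathbb E\big[X(v-\max_ib_i)\big]\ge v-\mathbb E\max_ib_i. \tag{10}$$
By hypothesis, equality holds throughout. Since $b_i<1\le v$ almost surely, we get
$$X=1\quad\text{and}\quad\Psi_i(b_i)=U_i(b_i)=U_i(M_i)\quad\text{almost surely}. \tag{11}$$

For $c>0$, let $z_i(c)$ be the least $x$ with $\Psi_i(x)\ge c$, or $\infty$ if there is none. Put $\phi_i(c)=\Pr[U_i(M_i)<c]$. By (11),
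$$\phi_i(c)=F(z_i(c))=B_i(z_i(c)-).$$

We first show that all the $\phi_i$ coincide. Suppose that $c<c'$ and $\phi_i(c')<\phi_j(c)$. Write $z=z_j(c)$. Then
$$B_i(z-)\ge F(z)=\phi_j(c)>B_i(z_i(c')-),$$
so $b_i$ falls in $[z_i(c'),z)$ with positive probability. By (11), almost every such bid $y$ has $\Psi_i(y)\ge c'$. Among these bids, $B_i(y)$ comes arbitrarily close to $B_i(z-)$, so we may choose one with $c'B_i(y)\ge c\,\phi_j(c)$. Also $B_j(y)\le B_j(z-)=\phi_j(c)$. The identity $\Psi_j(y)B_j(y)=\Psi_i(y)B_i(y)$ now gives $\Psi_j(y)\ge c$. This contradicts $y<z_j(c)$.

Thus $\phi_j(c)\le\phi_i(c')$ whenever $c<c'$. By left-continuity and symmetry, all the $\phi_i$ equal one function $\phi$.

Now fix $c$ with $\phi(c)<1$, and let $z=\min_iz_i(c)$. For every $j$,
$$\phi(c)=F(z)\le B_j(z-)\le B_j(z_j(c)-)=\phi(c),$$
so $B_j(z-)=F(z)$. There are two cases.

- No $B_j$ jumps at $z$. Take $i$ with $z_i(c)=z$. Then $c\le\Psi_i(z)=W(z)$.
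- Some $B_i$ jumps at $z$. Then $B_i(z)>\phi(c)$, which forces $z_i(c)=z$ and $\Psi_i(z)\ge c>0$. So every $B_j(z)$ is positive, and $X=1$ rules out a second jump at $z$. Again $c\le\Psi_i(z)=W(z)$.

In both cases $\Pr[\overline W(M_i)<c]\le F(z)=\phi(c)$. The same bound is trivial when $\phi(c)=1$. Integrating over $c$ gives $\int U_i\,dF\le\int\overline W\,dF$. Equality in (10) completes the proof. ∎

**Passing to the limit.** Take a subsequence along which $P(n)/n$ tends to its lower limit, and each $\max\{e_i,\underline x\}$ converges in law to some $b_i$. Take the $b_i$ independent. By (1), their distribution functions satisfy $B_i\ge F$, and they vanish below $\underline x$.

Define $R$ from the $\gamma=0$ run on the same tapes. Condition 6.2 holds up to level $\underline x$ with $a(y)=v-y$, because $G_i=0$ there. So (6) gives $\int_0^{\underline x}\mathbb ER(y)\,dy\to0$.

Now fix $y\in(\underline x,1)$. A steady tape with $e_i\ge y+2\eta$ has $J_i(m)\ge y$, which forces $R(y)\le\gamma$. By Claim A.3, for large $n$,
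$$\mathbb ER(y)\le\Pr[\max_ie_i<y+2\eta]+\sigma+\gamma.$$
Hence $\limsup\mathbb ER(y)\le\prod_iB_i(y)$. The two runs differ in revenue by at most $\gamma n$, so (7) and Fatou's lemma give
$$\lim\frac{P(n)}n\ \ge\ \int_0^1\Big(1-\prod_iB_i(y)\Big)dy=\mathbb E\max_ib_i. \tag{12}$$

Next let arm $i$ deviate to a constant level $x(M_i)\in(\underline x,M_i]$. By (8), weak convergence and Fatou's lemma,
$$\liminf\frac{u_i}n\ \ge\ \int\big(v-x(M)\big)\prod_{j\ne i}B_j\big(x(M)-\big)\,dF(M).$$
Apart from the countably many $M$ at which some $B_j$ jumps, the supremum of the integrand over rational $x\in(\underline x,M]$ is $U_i(M)$. Hence $\liminf u_i/n\ge\int U_i\,dF$.

Since $\sum_iu_i\le vn-P(n)$, inequality (12) verifies the hypothesis of Claim A.4. That claim and (12) give $\liminf P(n)/n\ge\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 8.1

Suppose that an asymptotic equilibrium yields top revenue. By Claim A.1, $u_i/n$ tends to $\bar u_i=\mathbb E[(v_i-M_i)\mathbf 1\{Y_i<M_i\}]$.

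Fix $\alpha\in(0,1)$. Let arm $i$ deliver $M_i$ on its first $\lceil(1-\alpha)n\rceil$ pulls and exert no effort afterwards. A rival that has been pulled $T$ times has index at most $Y_i+\sqrt{L/T}$. So on each type profile with $Y_i<M_i$, arm $i$ receives all of these first pulls once $n$ is large.

Its empirical mean never falls below $(1-\alpha)M_i$. So on each type profile with $Y_i<(1-\alpha)M_i$, it receives $n-O(\ln n)$ pulls in total. Each pull without effort is worth $1$. By Fatou's lemma, the lower limit of its gain per round is at least
$$\alpha\big(\Pr[Y_i<(1-\alpha)M_i]-\bar u_i\big).$$
As $\alpha\to0$, the expression in parentheses tends to $\mathbb E[(M_i-\mu_i)\mathbf 1\{Y_i<M_i\}]$, which is positive for some $i$. A small fixed $\alpha$ therefore gives that arm a gain of $\Omega(n)$, a contradiction. ∎
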